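\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G_s}
\newcommand{\B}{\mathcal B_s}
\newcommand{\Q}{\mathsf Q_s}
\newcommand{\Cl}{\mathsf C_s}
\newcommand{\Oh}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\head}[1]{\paragraph{\textbf{\textsf{#1}}}}

\title{Branched Transport and the Local Quantum Query Complexity\\ of Gibbs Expectation from Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

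\begin{document}
\maketitle

\begin{abstract}
We determine how many quantum queries are needed to estimate a Gibbs expectation when the potential is accessed only through its gradient and lies within unit $C^s$ distance of a known reference. For every reference distribution on $\R^d$, the answer for bounded observables and error $\epsilon$ is $\epsilon^{-1}$ plus the cost of a branched transport problem with Gilbert exponent $1/s$. This holds up to logarithms and powers of $d$, in both the query count and the accuracy. Consequently, the rate $\tO(\epsilon^{-1})$, which Li and Liu obtain for certain heavy-tailed distributions, extends to such a neighborhood exactly when the tails are no heavier than Cauchy, up to logarithms. For tail index $\nu<1$ the complexity is $\widetilde\Theta(\epsilon^{-1/\nu})$. We also study unbiased estimators whose variance and expected cost are bounded over the neighborhood. Quantum ones exist for $\nu>1/2$ and do not exist for $\nu<1/2$, while the classical threshold is $s/(2s-1)$. Between the two thresholds, such estimators exist only on a quantum computer.
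\end{abstract}

\tableofcontents

\section{Introduction}

Estimating an expectation is one of the best understood sources of quantum speedup. Amplitude estimation reduces the number of samples for error $\epsilon$ from order $\epsilon^{-2}$ to order $\epsilon^{-1}$~\cite{BHMT,Mon,KO}. Multilevel methods can preserve this gain when accurate samples are expensive~\cite{An,BHSW}.

For Gibbs distributions, Childs et al.~\cite{Childs} obtained the rate $\tO(\epsilon^{-1})$ for normalizing constants of strongly log-concave densities. Li and Liu~\cite{LL} obtained it for expectations under dissipativity, with exactly unbiased estimators. By a radial change of variables they also reached some heavy-tailed targets, including Student's $t$ and symmetric stable laws. They ask how much further into the heavy-tailed regime the speedup can be carried.

The available lower bounds do not answer this question. Those for mean estimation~\cite{NW}, smooth integration~\cite{Novak} and log-concave normalizing constants~\cite{Childs} never exceed $\epsilon^{-1}$. Olivucci et al.~\cite{Oli} separate quantum from classical continuous Gibbs sampling, which is a different task. For heavy tails, He et al.~\cite{He} prove lower bounds for classical samplers with Gaussian steps, and Luo et al.~\cite{Luo} prove quantum lower bounds when a sampler is already given. We know of no earlier bound that determines the complexity around an arbitrary target.

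\head{Main Task}
Fix an integer $s\ge1$ and a known reference distribution $\mu\propto e^{-f_0}$ on $\R^d$, with $f_0\in C^1$. The unknown potential is $f=f_0+g$, where
\[
g\in\G=\{g\in C^s(\R^d):\ \|\nabla^kg(x)\|\le1\text{ for all }x\text{ and }0\le k\le s\}.
\]
Given oracles for $\nabla f$ and for a measurable observable $\varphi:\R^d\to[-1,1]$, we want to estimate
\[
\pi_g(\varphi)=\frac{\int\varphi e^{-g}\dd\mu}{\int e^{-g}\dd\mu}.
\]
Let $\Q(\mu,\epsilon)$ be the least worst-case expected number of quantum queries that gives root-mean-square error at most $\epsilon$ for all $g$ and $\varphi$. Let $\Cl(\mu,\epsilon)$ be its classical randomized counterpart. The case $s=3$ corresponds to the Hessian smoothness assumed in~\cite{LL}. A lower bound on $\Q$ applies to every method that works throughout this neighborhood of $\mu$.

\paragraph{Why the gradient oracle matters.}
Unadjusted Langevin methods, including the algorithms of~\cite{LL}, never evaluate $f$. If values of $f$ were available, importance sampling from $\mu$ would solve our task with $\tO(\epsilon^{-1})$ queries. With gradients alone, the relative weight of two regions has to be found by integrating along a path between them. Many regions can share a path, but a shared path must be integrated more accurately. This is the tradeoff of branched transport~\cite{Gilbert,Xia}, where an edge $e$ of length $|e|$ carrying mass $w_e$ costs $|e|w_e^\alpha$.

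\head{Contributions}
Let $\B(\mu,\epsilon)$ be the infimum of
\begin{equation}\label{eq:cost}
\sum_e\Big\lceil |e|\,(w_e/\epsilon)^{1/s}\Big\rceil+\frac1\epsilon\Big(1+\int_A\|x-v(x)\|\dd\mu(x)\Big)
\end{equation}
over rooted trees that collect a set $A$ of mass at least $1-\epsilon$, where the point $x$ joins the tree at the vertex $v(x)$ (Definition~\ref{def:net}).

\begin{itemize}
\item \textbf{The complexity around every reference distribution}
\begin{theorem*}[Informal of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For fixed $s$, the complexity $\Q(\mu,\epsilon)$ equals $\B(\mu,\epsilon)$, up to factors polynomial in $d$ and $\log\B$ in the query count and in the accuracy. The constants do not depend on $\mu$.
\end{theorem*}

\item \textbf{The boundary of light-tailed efficiency}
\begin{theorem*}[Informal of Theorem~\ref{thm:tails}]
We have $\Q(\mu,\epsilon)=\tO(\epsilon^{-1})$ if and only if $\mu(\|x\|\ge r)=\tO(1/r)$. If $\mu(\|x\|\ge r)=\Theta(r^{-\nu})$, then $\Q(\mu,\epsilon)=\widetilde\Theta(\epsilon^{-\max\{1,1/\nu\}})$.
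\end{theorem*}

\item \textbf{Unbiased estimators that exist only quantumly}
\begin{theorem*}[Informal of Theorem~\ref{thm:unbiased}]
For tail index $\nu$, unbiased estimators with variance and expected cost bounded over $\G$ exist above a threshold and do not exist below it. The quantum threshold is $1/2$ and the classical threshold is $s/(2s-1)$.
\end{theorem*}

\item \textbf{Dissipative potentials}
\begin{theorem*}[Informal of Corollary~\ref{cor:gauss}]
For $\mu=\mathcal N(0,R^2I_d)$ with $R\ge1$ and $\epsilon\le c\log^{-3/2}(2R)$, the complexity is $\epsilon^{-1}+R\,\epsilon^{-\max\{1/s,\,1-1/d\}}$, up to logarithms and powers of $d$.
\end{theorem*}
\end{itemize}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Tail index}&\textbf{Quantum cost}&\textbf{Classical cost}&\textbf{Unbiased estimators}\\
\hline
$\nu\ge1$&$\epsilon^{-1}$&$\epsilon^{-2}$&quantum and classical\\
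$3/5<\nu<1$&$\epsilon^{-1/\nu}$&$\epsilon^{-2}$&quantum and classical\\
$1/2<\nu<3/5$&$\epsilon^{-1/\nu}$&$\epsilon^{-6/(5\nu)}$&quantum only\\
$\nu<1/2$&$\epsilon^{-1/\nu}$&$\epsilon^{-6/(5\nu)}$&none\\
\hline
\end{tabular}
\caption{Optimal costs for $s=3$, up to logarithms. The last column requires variance and expected cost bounded over $\mathcal G_3$.}
\end{table}

\begin{remark}[Comparison with the transformation approach]
The heavy-tailed bound of~\cite[Theorem~10]{LL} has constants that depend on the transformed potential, so it is consistent with this table. Our result shows that for $\nu<1$ no transformation, and no other gradient-based method, makes that bound uniform over $\G$. If $\mu$ is isotropic then so are the hard potentials, and the hard observable is Lipschitz with compact support.
\end{remark}

\head{Techniques}
\begin{itemize}
\item \textbf{Interpolation along a network} (Section~\ref{sec:upper}). We interpolate the gradient on each edge, at a resolution set by the mass it carries, and estimate the residual. Separating an interpolant from a residual is standard in quantum integration~\cite{Novak}. The nested estimator follows~\cite{BHSW}.
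\item \textbf{Hiding a step in a bounded walk} (Lemma~\ref{lem:hide}). Since $g$ is bounded, the lower bound must use walks of small height. The closest earlier results are the $n^{1-o(1)}$ lower bounds for Dyck words of length $n$ and height $\omega(\log n)$~\cite{Dyck,BPS}. Allowing integer steps, we obtain a linear bound at height $\Oh(\log^{3/2}n)$. Our adversary distribution is the binary-tree noise from differential privacy~\cite{DNPR,CSS}.
\item \textbf{A cheap network or well-separated sets} (Proposition~\ref{prop:geom}). Using $d+1$ shifted grids~\cite{Chan}, we show that if every network is expensive, then at some scale there are well-separated sets that account for the cost.
\end{itemize}

\head{Open questions}
\begin{itemize}
\item \textbf{The critical indices.} We do not decide whether unbiased estimators exist at $\nu=1/2$ quantumly or at $\nu=s/(2s-1)$ classically.
\item \textbf{A classical network formula.} We determine $\Cl$ only for polynomial tails.
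\end{itemize}

\head{Structure}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:heavy} treats heavy tails and unbiased estimation, Section~\ref{sec:app} treats dissipative potentials, and Section~\ref{sec:summary} concludes. Appendix~\ref{app:classical} contains the classical bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Norms are Euclidean for vectors and operator norms for derivatives. We write $\mu(F)=\int F\dd\mu$ and $\log=\log_2$. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ hide powers of the logarithm of the large parameter. The positive constants $c,C$ may change from line to line. They depend only on $s$, except in Section~\ref{sec:heavy} and the appendix, where they may also depend on $\mu$. We fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

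\subsection{Preparatory Concepts}

\begin{definition}[Network]\label{def:net}
Let $0<\epsilon\le1/2$. A \emph{network} consists of a finite rooted tree with vertices placed in $\R^d$ and straight edges, a set $A$ with $\mu(A)\ge1-\epsilon$, and a measurable map $v$ from $A$ to the vertices. The \emph{load} $w_e$ is the mass of those $x\in A$ for which the path from $v(x)$ to the root uses $e$. The cost of the network is~\eqref{eq:cost}, and $\B(\mu,\epsilon)$ is the infimum of the costs.
\end{definition}

A tree with a single vertex is allowed, so $\epsilon^{-1}\le\B(\mu,\epsilon)<\infty$.

For probability laws $P,P'$, let $H^2(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$. The Hellinger distance $H$ is a metric, and $H^2$ is jointly convex.

\begin{lemma}\label{lem:stat}
Let $P,P'$ be laws on $\R$.
\begin{enumerate}
\item[(a)] If $P(E)\ge15/16$ and $P'(E)\le1/16$ for some $E$, then $H^2\ge1/2$. This holds if $P,P'$ estimate two numbers at distance $\Delta>0$, each with root-mean-square error at most $\Delta/8$.
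\item[(b)] If their variances are at most $V$ and their means differ by $\Delta\le1$, then $\Delta^2\le(8V+2)H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Cauchy--Schwarz, $E$ and its complement each contribute at most $1/4$ to $\int\sqrt{\mathrm dP\,\mathrm dP'}$. For the second claim, cut $\R$ at the midpoint and use Chebyshev's inequality.

(b) Let $y_0$ be the midpoint of the means. By Cauchy--Schwarz,
\[
\Delta^2=\Big(\int(y-y_0)(\mathrm dP-\mathrm dP')\Big)^2\le 2H^2\cdot2\int(y-y_0)^2(\mathrm dP+\mathrm dP')\le H^2(8V+2\Delta^2).\qedhere
\]
\end{proof}

\subsection{Oracles in Quantum Algorithms}
A classical query returns $\nabla f(x)$ or $\varphi(x)$ exactly. A quantum query reads a register that holds the type of query and the point $x$, and applies to an answer register a unitary determined by the value at $x$. In the upper bounds it adds that value, rounded to as many bits as requested. We neglect this rounding, which can be made arbitrarily small without further queries. Inverse and controlled queries are allowed.

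An algorithm draws a classical seed and then alternates input-independent isometries with queries. Before each query it measures whether to halt, and on halting it measures its output. Other measurements can be deferred. It must halt almost surely on every admissible input. Computations that involve only $\mu$ are free, so a query to $\nabla f$ also provides $\nabla g$.

\section{Quantum Algorithm for Gibbs Expectation along a Network}\label{sec:upper}

\subsection{Nested Quantum Mean Estimation}
A \emph{sampler of cost $q$} draws a classical seed, runs a finite quantum circuit with at most $q$ queries, and outputs a real number. Kothari and O'Donnell~\cite[Theorem~1.1]{KO} proved the following. Given a circuit that generates a random variable with unknown standard deviation $\sigma$, one can estimate its mean within $\sigma/m$, with probability at least $2/3$, by $\Oh(m)$ controlled uses of the circuit and its inverse. Clipping turns this into a mean-square bound, as in~\cite{SWB}.

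\begin{lemma}\label{lem:mean}
Let $Y$ be the output of a sampler of cost $q$, with $\|Y-y_0\|_{L^2}\le\sigma$ for known $y_0,\sigma$. For $m\ge1$ there is a sampler of cost $\Oh(qm\log2m)$ whose output is within $\sigma/m$ of $\E Y$ in $L^2$.
\end{lemma}
\begin{proof}
Draw $\lceil4m^2\rceil$ seeds and consider the circuit that runs the sampler on a uniformly chosen one. Its mean is within $\sigma/(2m)$ of $\E Y$ in $L^2$, and its standard deviation $\sigma'$ satisfies $\E\sigma'^2\le\sigma^2$. The median of $\Oh(\log2m)$ runs of~\cite{KO} estimates this mean within $\sigma'/(4m)$, except with probability $(8m)^{-2}$. Clip the result to $[y_0-\sigma,y_0+\sigma]$, which contains $\E Y$. The $L^2$ error is at most $\sigma/(2m)+\sigma/(4m)+2\sigma/(8m)$.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $X$ have a known law and let $D,m\ge1$. Suppose that for each $x$ there is a one-query sampler with mean $u(x)\in[-2,2]$ whose output lies within $D$ of a known number. Then $\E[\varphi(X)e^{-u(X)}]$ can be estimated with $L^2$ error $\Oh(1/m)$ using $\Oh(Dm\log^4(2Dm))$ queries.
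\end{lemma}
\begin{proof}
Let $L=\lceil\log m\rceil$. For $0\le l\le L$, Lemma~\ref{lem:mean} gives an estimate $u_l(x)$ of $u(x)$ with $L^2$ error $2^{-l}$ at cost $\Oh(D2^l\log(2Dm))$. Clip it to $[-2,2]$, and put $F_l=\varphi(X)e^{-u_l(X)}$ and $F_{-1}=0$. With the same $X$ in both terms, $\|F_l-F_{l-1}\|_{L^2}\le3e^22^{-l}$.

Apply Lemma~\ref{lem:mean} to $F_l-F_{l-1}$ with parameter $2m(L+1)2^{-l}\ge1$. The error is $\Oh(1/(m(L+1)))$ and the cost is $\Oh(Dm\log^3(2Dm))$. The sum over $l$ estimates $\E F_L$, which is within $e^22^{-L}$ of the target.
\end{proof}

\subsection{The Network Algorithm}

\begin{algorithm}[H]
\caption{\texttt{Gibbs Expectation along a Network}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a network of cost $N'$ with root $o$ and positive loads. Write $u=g-g(o)$.
\STATE Put $\delta_e=(\epsilon/w_e)^{1/s}$ and cut each edge $e$ into $\lceil|e|/\delta_e\rceil$ equal pieces. On each piece, interpolate the derivative of $g$ along $e$ at $s-1$ points. (For $s=1$ the interpolant is zero.)
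\STATE For $x\in A$ put $D(x)=1+\|x-v(x)\|+\sum_e|e|\delta_e^{s-1}$, summing over the path from $o$ to $v(x)$. Put $J=\lfloor\log N'\rfloor+1$ and $A_j=\{x\in A:2^j\le D(x)<2^{j+1}\}$ for $0\le j<J$.
\STATE For each $j$ with $m_j=J\mu(A_j)/\epsilon\ge1$, estimate the averages of $\varphi e^{-u}$ and $e^{-u}$ over $A_j$ by Lemma~\ref{lem:nested}, with parameters $2^{j+1}$ and $m_j$.
\STATE Sum these estimates with weights $\mu(A_j)$. Clip the two sums to $[-e^2,e^2]$ and $[e^{-2},e^2]$ respectively, and return their ratio.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$ and $N=\B(\mu,\epsilon)$. Then $\Q(\mu,C\epsilon)\le CN\log^5N$.
\end{theorem}
\begin{proof}
Take a network of cost $N'\le2N$. Delete the edges of load zero, together with the null set they serve, and run Algorithm~\ref{alg}. The interpolation uses at most $(s-1)N'$ queries.

Along an edge, the derivative of $g$ has $(s-1)$-st derivative bounded by $1$, so the interpolation error is at most $\delta_e^{s-1}$. Follow the tree from $o$ to $v(x)$ and then the segment to $x$. Then $u(x)$ is a known number plus the integral of a residual along this path. The residual is bounded by $\omega$, where $\omega=\delta_e^{s-1}$ on $e$ and $\omega=1$ on the last segment. Choose a point of the path with density proportional to $\omega$, query it, and multiply the residual there by $(\int\omega)/\omega$. This gives a one-query sampler for $u(x)$ whose output is within $\int\omega\le D(x)$ of a known number, so Lemma~\ref{lem:nested} applies.

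By the choice of $\delta_e$,
\begin{equation}\label{eq:D}
\frac1\epsilon\int_AD\dd\mu\le\frac1\epsilon\Big(1+\int_A\|x-v(x)\|\dd\mu\Big)+\sum_e|e|\,\frac{w_e}{\epsilon}\Big(\frac\epsilon{w_e}\Big)^{(s-1)/s}\le N'.
\end{equation}
Hence $\sum_j2^jm_j\le JN'$, and the total cost is $\Oh(N\log^5N)$.

The algorithm ignores the complement of $A$, part of the set $\{D>N'\}$, and the union of the $A_j$ with $m_j<1$. Each has mass at most $\epsilon$, the second by~\eqref{eq:D} and Markov's inequality. Each remaining $A_j$ contributes an error $\Oh(\mu(A_j)/m_j)=\Oh(\epsilon/J)$. Thus $\mu(\varphi e^{-u})$ and $\mu(e^{-u})$ are estimated with $L^2$ error $\Oh(\epsilon)$. They lie in the clipping intervals, on which the ratio is Lipschitz.
\end{proof}

\section{Quantum Lower Bound for Gibbs Expectation}\label{sec:lower}

\subsection{Adversary Bound for Expected Cost}
The next lemma is the adversary argument~\cite{Amb} in a form that allows random stopping; compare~\cite{BY}. Let $\psi_t$ be the unnormalized state that is still running just before query $t$. For a set $E$ of queries, let $\Pi_E$ be the projection onto $E$ in the query register. Let $q(E)$ be $\sum_t\|\Pi_E\psi_t\|^2$, averaged over the seed. For disjoint sets of queries of one type, these numbers sum to at most the expected number of queries of that type.

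\begin{lemma}\label{lem:hybrid}
If the oracles of two admissible inputs agree outside $E$, their output laws satisfy $H^2\le q(E)+q'(E)$, where the prime refers to the second input.
\end{lemma}
\begin{proof}
By convexity we may fix the seed. Let $\phi_t$ be the component that halts after exactly $t$ queries, and let $O,O'$ be the oracles. Then
\[
1=\langle\phi_0,\phi_0'\rangle+\langle\psi_1,\psi_1'\rangle,\qquad
\langle O\psi_t,O'\psi_t'\rangle=\langle\phi_t,\phi_t'\rangle+\langle\psi_{t+1},\psi_{t+1}'\rangle.
\]
The oracles commute with $\Pi_E$ and agree on its kernel. So $\langle O\psi_t,O'\psi'_t\rangle$ differs from $\langle\psi_t,\psi'_t\rangle$ by at most $2\|\Pi_E\psi_t\|\|\Pi_E\psi_t'\|$. Since $\|\psi_t\|\to0$, summation gives $|1-\sum_t\langle\phi_t,\phi'_t\rangle|\le q(E)+q'(E)$. The two outputs come from the same measurement of the unit vectors $\bigoplus_t\phi_t$ and $\bigoplus_t\phi_t'$. By Cauchy--Schwarz, $\int\sqrt{\mathrm dP\,\mathrm dP'}\ge|\sum_t\langle\phi_t,\phi_t'\rangle|$.
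\end{proof}

This recovers the usual lower bound for mean estimation~\cite{NW} in our model.

\begin{lemma}\label{lem:base}
For every integer $n\ge1$, $\Q(\mu,1/(8n))\ge n/4$.
\end{lemma}
\begin{proof}
Take $g=0$, split $\R^d$ into $n$ sets of equal mass, and let $\varphi$ take a value in $\{0,1\}$ on each. Suppose the expected cost is at most $T$. Average Lemma~\ref{lem:hybrid} over a uniform $\varphi$ and a uniform set on which it is flipped. Some such pair has $H^2\le2T/n$, and its targets differ by $1/n$. Now apply Lemma~\ref{lem:stat}(a).
\end{proof}

\subsection{Hiding a Step in a Bounded Potential}

\begin{lemma}\label{lem:hide}
For $n\ge1$ there are $1\le Z\le C\log^{3/2}(2n)$ and weights $p\ge0$ on $\mathbb Z^n$, supported in $[-Z,Z]^n$ and of total mass at most $1$, such that
\[
\sum_z\min\{p(z),p(z+\mathbf 1_I)\}\ge\tfrac12\quad\text{for every interval }I\subseteq\{1,\dots,n\}.
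\]
\end{lemma}
\begin{proof}
Let $h=\lceil\log n\rceil+1$. Attach an independent $\mathcal N(0,8h)$ variable to each dyadic subinterval of $\{1,\dots,2^{h-1}\}$. Let $z_k$ be the floor of the sum of the $h$ variables whose intervals contain $k$.

An interval $I$ is a disjoint union of at most $2h$ dyadic intervals, and adding $1$ to their variables adds $\mathbf 1_I$ to $z$. This shift changes the Gaussian law by at most $\sqrt{2h}/\sqrt{2\pi\cdot8h}<1/5$ in total variation. So for the law of $z$ the displayed sum is at least $4/5$.

Each Gaussian sum has variance $8h^2$. Therefore $\max_k|z_k|\le Z:=1+4h\sqrt{\ln(20n)}$ except with probability $1/10$. Let $p$ be the restriction of the law of $z$ to this event. This lowers the displayed sum by at most $2/10$.
\end{proof}

\begin{definition}[Walls]
Let $\varphi:\R^d\to[0,1]$ satisfy $\mu(\varphi)\ge1/2$. A \emph{system of walls of thickness $\ell\ge1$} is a finite family of $C^s$ functions $\rho_a:\R^d\to[0,1]$ with $\|\nabla^k\rho_a\|\le\ell^{-k}$ for $1\le k\le s$, such that the sets $\{\rho_a>0\}$ are disjoint and $\varphi$ vanishes on them. The wall $\rho_a$ \emph{encloses mass $w_a$} if $\mu(\rho_a=1)\ge w_a$.
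\end{definition}

\begin{proposition}\label{prop:walls}
Suppose that walls of thickness $\ell$ enclose masses $w_a\ge\kappa>0$, and let
\[
M=\ell\sum_a(w_a/\kappa)^{1/s}.
\]
Consider a quantum algorithm that knows $\varphi$ and makes at most $T$ gradient queries in expectation on each $g\in\G$. Then there are $g,g'\in\G$ whose targets and output laws satisfy
\[
|\pi_g(\varphi)-\pi_{g'}(\varphi)|\ge\Delta:=\frac{c\kappa}{\log^{3/2}(2M)},\qquad H^2\le\frac{4T}{M}.
\]
In particular, root-mean-square error at most $\Delta/8$ requires $T\ge M/8$.
\end{proposition}
\begin{proof}
Let $n_a=\lceil\ell(w_a/\kappa)^{1/s}\rceil$ and $n=\sum_an_a$, so that $M\le n\le2M$. Take $p$ and $Z$ from Lemma~\ref{lem:hide}. Cut $z\in\mathbb Z^n$ into consecutive blocks $(z_{a,1},\dots,z_{a,n_a})$, set $z_{a,0}=0$, and define
\[
g_z=\sum_a\eta_aF_a(n_a\rho_a),\qquad F_a(t)=\sum_{i=1}^{n_a}(z_{a,i}-z_{a,i-1})\chi(t-i+1),\qquad\eta_a=\frac{c_0\kappa}{Zw_a}.
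\]

\emph{Admissibility.} Let $p(z)>0$. Every value of $F_a$ lies between two consecutive values $z_{a,i-1},z_{a,i}$, and near any point at most one term is nonconstant. So $F_a$ and its first $s$ derivatives are bounded by $CZ$. Also $\|\nabla^k(n_a\rho_a)\|\le(n_a/\ell)^k$ for $1\le k\le s$. By the chain rule, for $0\le k\le s$,
\[
\|\nabla^k(\eta_aF_a(n_a\rho_a))\|\le C\eta_aZ(n_a/\ell)^k\le C\eta_aZ\,2^sw_a/\kappa=C2^sc_0.
\]
The summands have disjoint supports, so $g_z\in\G$ when $c_0$ is small.

\emph{Neighboring inputs.} Let $z^{a,i}$ be obtained from $z$ by adding $1$ to $z_{a,i},\dots,z_{a,n_a}$. Then
\[
g_{z^{a,i}}-g_z=\eta_a\chi(n_a\rho_a-i+1).
\]
This function is nonnegative and equals $\eta_a$ on $\{\rho_a=1\}$. Its gradient vanishes outside $E_{a,i}=\{i-1<n_a\rho_a<i\}$, and these $n$ sets are disjoint. If both inputs are admissible, the normalizing constants $\mu(e^{-g})$ are at most $e$ and differ by at least $\eta_aw_a/e$. Since $g_z=0$ wherever $\varphi\ne0$, we have $\pi_{g_z}(\varphi)=\mu(\varphi)/\mu(e^{-g_z})$. The targets therefore differ by at least $c_0\kappa/(2e^3Z)\ge\Delta$.

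\emph{Averaging.} Give the triple $(z,a,i)$ the weight $\min\{p(z),p(z^{a,i})\}$. By Lemma~\ref{lem:hide} the total weight is at least $n/2$. Writing $q_z$ for $q$ on the input $g_z$, we have
\[
\sum_{z,a,i}\min\{p(z),p(z^{a,i})\}\big(q_z(E_{a,i})+q_{z^{a,i}}(E_{a,i})\big)\le2\sum_zp(z)\sum_{a,i}q_z(E_{a,i})\le2T.
\]
By Lemma~\ref{lem:hybrid}, some triple of positive weight has $H^2\le4T/n$. The last claim follows from Lemma~\ref{lem:stat}(a).
\end{proof}

\subsection{From Networks to Walls}
Translate so that every coordinate has median $0$ under $\mu$. Put $\bar d=d+1$, $b=2\bar d$ and $\ell_j=\ell_0b^j$, where $\ell_0=C_0d^{3/2}$ for a sufficiently large constant $C_0\ge1$.

A \emph{cell} of level $j\ge0$ and color $a\in\{0,\dots,d\}$ is an open cube of the grid whose coordinates lie in $\ell_j(\mathbb Z+a/\bar d)$. Its \emph{core} is the closed cube obtained by removing a margin $\ell_j/(4\bar d)$ from each face. A real number is at distance less than $\ell_j/(2\bar d)$ from at most one of the $\bar d$ shifted lattices. So the $d$ coordinates of a point $x$ exclude at most $d$ colors, and some core of level $j$ contains the cube $x+[-1,1]^d\,\ell_j/(4\bar d)$.

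Since $\ell_{j+1}/(4\bar d)=\ell_j/2$, every cell of level $j$ lies in a core of level $j+1$. Fix one such core as its \emph{parent}. Let $K_0(x)$ be the level-$0$ core of least color that contains $x$, and let $K_1(x)\subset K_2(x)\subset\cdots$ be its ancestors.

Call a core \emph{far} if its cell lies in one of the $2d$ half-spaces $\{\pm x_i\ge1\}$, and \emph{near} otherwise. The parent of a near core is near, and a near core of level $j$ lies within distance $2\sqrt d\,\ell_j$ of the origin. Define
\[
S_j=\sum_{K\text{ far of level }j}\tau\big(\mu(K)/\epsilon\big),\qquad\tau(t)=\min\{t,t^{1/s}\}.
\]
The faces of the cells lie at multiples of $\ell_j/\bar d$, so far cores lie in $\{\|x\|_\infty\ge\ell_j/\bar d\}$. Hence $S_j\to0$. Let $J$ be the first level with $S_J<1$.

\begin{proposition}\label{prop:geom}
\begin{enumerate}
\item[(a)] $\B(\mu,\epsilon)\le C_1d^3\big(\epsilon^{-1}+\sum_{j<J}b^jS_j\big)$, where $C_1$ depends only on $s$.
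\item[(b)] Let $j<J$ and $\kappa=\epsilon/(8d\bar d)$. There are walls of thickness $b^j$ enclosing masses $w_a\ge\kappa$ with $\sum_a(w_a/\kappa)^{1/s}\ge S_j/(4d\bar d)$. Their observable is a $1$-Lipschitz function of one coordinate.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Since $S_J<1$, the far cores of level $J$ have total mass less than $\epsilon$. Let $A=\{x:K_J(x)\text{ is near}\}$. Call a core \emph{heavy} if it is far, has level below $J$, and has mass at least $\epsilon$. There are finitely many heavy cores, and the parent of a heavy core is heavy or near.

The vertices are the origin, which is the root, and the centers of the heavy cores. Join each heavy core to its parent if the parent is heavy, and to the root otherwise. For $x\in A$, let $i\le J$ be the first level at which $K_i(x)$ is heavy or near. Let $v(x)$ be the center of $K_i(x)$ in the first case and the root in the second.

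The edge from a heavy core $K$ of level $j$ toward the root has length at most $2\sqrt d\,\ell_{j+1}$ and load at most $\mu(K)$. It therefore costs at most $3\sqrt d\,\ell_{j+1}\tau(\mu(K)/\epsilon)$. Moreover $\|x-v(x)\|\le2\sqrt d\,\ell_i$. If $i\ge1$, then $x$ lies in a far core $K$ of level $i-1$ with $\mu(K)<\epsilon$, and for such a core $\mu(K)/\epsilon=\tau(\mu(K)/\epsilon)$. The total cost is at most $3\sqrt d\,(\ell_0/\epsilon+\sum_{j<J}\ell_{j+1}S_j)$, which proves (a).

(b) Sort the far cores of level $j$ into $2d\bar d$ classes by color and half-space. One class contributes at least $S_j/(2d\bar d)$ to $S_j$. Say that its half-space is $\{x_1\ge1\}$, and take $\varphi(x)=\min\{1,(1-x_1)_+\}$. Then $\mu(\varphi)\ge1/2$.

If the cores of mass at least $\kappa$ in this class contribute at least $S_j/(4d\bar d)$, make each of them a group. Otherwise the remaining cores have total mass greater than $2\kappa S_j$. Pack them greedily into $\lfloor S_j\rfloor\ge S_j/2$ finite groups, each of mass in $[\kappa,2\kappa)$. In both cases the group masses $w_a$ satisfy the stated inequality.

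For each core, a product of one-dimensional cutoffs equals $1$ on the core and is supported in its cell. Its partial derivatives of order $k\le s$ are at most $(Cd/\ell_j)^k$. Its $k$-th derivative therefore has operator norm at most $(Cd^{3/2}/\ell_j)^k\le b^{-jk}$, by the choice of $C_0$. Cells of one color are disjoint, so we may take $\rho_a$ to be the sum of these cutoffs over group $a$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/2$ and $N=\B(\mu,\epsilon)$. Then
\[
\Q\Big(\mu,\frac{c\,\epsilon}{d^2\log^{3/2}(dN)}\Big)\ge\frac{cN}{d^5\log N}.
\]
If $N\ge2C_1d^3/\epsilon$, the bound holds for gradient queries alone, with a known $1$-Lipschitz observable that depends on one coordinate.
\end{theorem}
\begin{proof}
If $N<2C_1d^3/\epsilon$, apply Lemma~\ref{lem:base} with $n=\lceil1/\epsilon\rceil$. Otherwise Proposition~\ref{prop:geom}(a) gives $\sum_{j<J}b^jS_j\ge N/(2C_1d^3)$, and in particular $J\ge1$.

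If $b^{J-1}\ge N$, take $j=J-1$. If not, then $J\le2\log N$, and we take the $j$ with the largest term. In both cases $\ell=\min\{b^j,N\}$ satisfies $\ell S_j\ge cN/(d^3\log N)$. The walls of Proposition~\ref{prop:geom}(b) also have thickness $\ell$. Since $w_a\ge\kappa$ and $\sum_aw_a\le1$, they satisfy
\[
\frac{cN}{d^5\log N}\le M\le\frac{\ell}{\kappa}\le16d^2N^2.
\]
Proposition~\ref{prop:walls} now gives the claim.
\end{proof}

\section{Gibbs Expectation of Heavy-Tailed Distributions}\label{sec:heavy}

We say that $\mu$ has \emph{tail index} $\nu>0$ if $\mu(\|x\|\ge r)=\Theta(r^{-\nu})$ as $r\to\infty$. Examples are Student's $t$ with $\nu$ degrees of freedom and the symmetric $\nu$-stable law with $\nu<2$. Put $\gamma=s/(2s-1)$. Let $r_0$ be the median of $\|x\|$, and let $\varphi_0(x)=\min\{1,(r_0+1-\|x\|)_+\}$.

For large $r$, the function
\begin{equation}\label{eq:radial}
\rho(x)=\chi(\|x\|/r-1)
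\end{equation}
is a wall of thickness $cr$ for $\varphi_0$, and it encloses mass $w(r)=\mu(\|x\|\ge2r)$.

\subsection{Optimal Rates}

\begin{theorem}\label{thm:tails}
\begin{enumerate}
\item[(a)] For every reference $\mu$, we have $\Q(\mu,\epsilon)=\tO(\epsilon^{-1})$ if and only if $\mu(\|x\|\ge r)=\tO(r^{-1})$.
\item[(b)] If $\mu$ has tail index $\nu$, then
\[
\Q(\mu,\epsilon)=\widetilde\Theta\big(\epsilon^{-\max\{1,1/\nu\}}\big),\qquad\Cl(\mu,\epsilon)=\widetilde\Theta\big(\epsilon^{-2\max\{1,\gamma/\nu\}}\big).
\]
The lower bounds $\widetilde\Omega(\epsilon^{-1/\nu})$ and $\widetilde\Omega(\epsilon^{-2\gamma/\nu})$ hold for gradient queries alone, with the observable $\varphi_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the network with the origin as its only vertex and $A=\{\|x\|<r\}$, where $\mu(\|x\|\ge r)=\epsilon$. Its cost is at most $\epsilon^{-1}(1+\int_0^r\mu(\|x\|\ge t)\dd t)$. With Theorem~\ref{thm:upper} this gives the quantum upper bounds in (a) and (b).

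Proposition~\ref{prop:walls}, applied to~\eqref{eq:radial} with $\kappa=w(r)$, shows that error $cw(r)/\log^{3/2}r$ requires $cr$ gradient queries. Together with Lemma~\ref{lem:base}, this is the quantum lower bound in (b). If $\Q(\mu,\epsilon)=\tO(\epsilon^{-1})$, then for a suitable $C$ and large $r$, fewer than $cr$ queries give error $(\log r)^C/r$. This forces $w(r)=\tO(1/r)$, which completes (a). The classical bounds are proved in Appendix~\ref{app:classical}.
\end{proof}

\subsection{Unbiased Estimation}
We say that an unbiased estimator has \emph{finite complexity} if its variance and its expected number of queries are bounded uniformly over all admissible inputs.

\begin{theorem}\label{thm:unbiased}
Let $\mu$ have tail index $\nu$.
\begin{enumerate}
\item[(a)] If $\nu>1/2$, there is an unbiased quantum estimator with variance at most $\epsilon^2$ and expected cost $\tO(\epsilon^{-\max\{1,1/\nu\}})$.
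\item[(b)] If $\nu<1/2$, no unbiased quantum estimator has finite complexity, even for the single observable $\varphi_0$.
\item[(c)] An unbiased classical estimator of finite complexity exists if $\nu>\gamma$. If $\nu<\gamma$ there is none, even for $\varphi_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use randomized debiasing~\cite{RG} in the form of~\cite[Theorem~4]{LL}. Put $p=\max\{1,1/\nu\}<2$ and choose $\alpha\in(1/2,1/p)$. Let $Y_j$ be the estimator of Theorem~\ref{thm:tails} with $L^2$ error $c\epsilon2^{-\alpha j}$. Choose $j\ge1$ with probability $2^{-j}$ and return $Y_0+2^j(Y_j-Y_{j-1})$. The expectation is an absolutely convergent telescoping series with sum $\pi_g(\varphi)$. The variance is at most $Cc^2\epsilon^2\sum_j2^{(1-2\alpha)j}$, which is at most $\epsilon^2$ for small $c$. The expected cost is $\tO(\epsilon^{-p})$ because $\alpha p<1$.

(b) Suppose that the variance is at most $V$ and the expected cost is at most $T$. Apply Proposition~\ref{prop:walls} to~\eqref{eq:radial}, and then Lemma~\ref{lem:stat}(b). This gives $r^{-2\nu}/\log^3r\le C(V+1)T/r$ for all large $r$, which is impossible for $\nu<1/2$.

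Part (c) is proved in Appendix~\ref{app:classical}.
\end{proof}

\begin{remark}
The debiasing theorem of~\cite{LL} applies to estimators of cost $\tO(\epsilon^{-p})$ with $p<2$. Taking $\nu=1/p$ in Theorems~\ref{thm:tails} and~\ref{thm:unbiased} shows that it cannot be extended to any $p>2$, even if the debiasing itself is done coherently.
\end{remark}

\section{Application to Dissipative Potentials}\label{sec:app}

For polynomial tails a single vertex was enough. In the next example branching matters, and the exponent changes at Xia's threshold $1/s=1-1/d$~\cite{Xia}.

\begin{corollary}\label{cor:gauss}
Let $\mu=\mathcal N(0,R^2I_d)$ with $R\ge1$, and let $\epsilon\le c\log^{-3/2}(2R)$. Up to a factor polynomial in $d$ and $\log(R/\epsilon)$, the complexity $\Q(\mu,\epsilon)$ equals
\[
\epsilon^{-1}+R\,\epsilon^{-\max\{1/s,\,1-1/d\}}.
\]
\end{corollary}
\begin{proof}
\emph{Upper bound.} Put $R'=R\sqrt{2\ln(4d\bar d/\epsilon)}$. The cores that miss $[-R',R']^d$ contribute at most $1/2$ to $S_j$, so $j<J$ implies $\ell_j\le\bar dR'$. For such $j$, put $t=4\bar dR'/\ell_j\ge1$. At most $t^d$ cores of each color meet the cube, so by concavity
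\[
\ell_jS_j\le\frac{4\bar dR'}{t}\Big(1+\bar d\min\{\epsilon^{-1},\,t^{d(1-1/s)}\epsilon^{-1/s}\}\Big).
\]
The minimum divided by $t$ is largest at $t=1$ or at $t=\epsilon^{-1/d}$, where it equals $\epsilon^{-1/s}$ and $\epsilon^{1/d-1}$ respectively. Apply Proposition~\ref{prop:geom}(a) and Theorem~\ref{thm:upper}, with $\epsilon$ rescaled by a constant.

\emph{Lower bound.} Lemma~\ref{lem:base} gives the term $\epsilon^{-1}$. Put $\kappa=C\epsilon\log^{3/2}(R/\epsilon)$, which is at most $1/100$ by the assumption on $\epsilon$, and take $\varphi=\min\{1,(1-x_1)_+\}$. We use two systems of walls.

The single wall $\chi(x_1/R-1)$ has thickness $cR$ and encloses mass $1/50$. It gives $M\ge cR\kappa^{-1/s}$.

For the second system, condition $\mu$ on $x_1\ge R$. This is a product measure whose one-dimensional densities are at most $2/R$. Cut each factor into $t=\lceil\kappa^{-1/d}\rceil$ intervals of equal probability, and remove a margin $R/(8dt)$ at each finite endpoint. The resulting boxes keep at least half of the conditional mass. So their total $\mu$-mass exceeds $0.07$, and each has mass below $\kappa$. Pack them into $\Omega(1/\kappa)$ groups of mass at least $\kappa$. Product cutoffs give walls of thickness $cR\kappa^{1/d}d^{-3/2}$, with $M\ge cR\kappa^{1/d-1}d^{-3/2}$.

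If one of these thicknesses is below $1$, the corresponding term is $\Oh(d^{3/2}/\epsilon)$ and is already covered. Otherwise $M\le R/\epsilon$, so Proposition~\ref{prop:walls} applies at error $\epsilon$.
\end{proof}

\begin{remark}
For $s=3$ these potentials are $2$-smooth, $1$-Hessian smooth and dissipative, as required in~\cite[Theorem~9]{LL}. For $d=\lceil\log(1/\epsilon)\rceil$ and $R\ge Cd^{3/2}$, the proof gives a lower bound of $R/(\epsilon\,\mathrm{polylog}(R/\epsilon))$ gradient queries with a Lipschitz observable. So in that theorem the factor $\epsilon^{-1}$ is necessary, and in high dimension it must be multiplied by the width of the target.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

Around any known reference, the cost of a Gibbs expectation from gradient queries is governed by the cheapest network that collects the mass of the reference. For heavy tails this places the end of the $\tO(\epsilon^{-1})$ rate at tail index $1$, and the end of unbiased estimation with finite complexity at tail index $1/2$.

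\head{Dependence on the dimension}
The constants in Theorem~\ref{thm:upper} do not depend on $d$. Theorem~\ref{thm:lower} loses $d^5$ in the query count and $d^2$ in the accuracy. We have not optimized these powers.

\head{Limitations and future directions}
We count only queries, and we do not claim that a good network can be found efficiently. The terms $\epsilon^{-1}$ in Lemma~\ref{lem:base} and $\epsilon^{-2}$ in the appendix use discontinuous observables; all other lower bounds use Lipschitz ones. The impossibility results in Theorem~\ref{thm:unbiased} concern bounds that are uniform over $\G$. It would be interesting to find the corresponding transport cost for stochastic gradient oracles.

\appendix
\section{Classical Bounds for Section~\ref{sec:heavy}}\label{app:classical}

Throughout, $\mu$ has tail index $\nu$ and $\gamma=s/(2s-1)$.

\subsection{Upper Bounds}
Let $u=g-g(0)$. Cut the segment from $0$ to $x$ into $m=\lceil(1+\|x\|)^{2\gamma}\rceil$ equal pieces and interpolate as in Algorithm~\ref{alg}. Estimate the integral of the residual from $m$ independent uniform points. This uses $sm$ queries and gives an unbiased estimate $Y$ of $u(x)$ with variance at most $\|x\|^{2s}/m^{2s-1}\le1$.

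Next use the Poisson estimator~\cite{BPRF}. Let $W(x)=e\prod_{i=1}^{n}(-Y_i)$, where $n$ is Poisson with mean $1$ and the $Y_i$ are independent copies of $Y$. Then $\E W(x)=e^{-u(x)}$ and $\E W(x)^2=e^{1+\E Y^2}\le e^6$.

Draw $X\sim\mu$. If $\|X\|\le r$, output $(1+\|X\|)^\gamma\varphi(X)W(X)$ with probability $(1+\|X\|)^{-\gamma}$. In all other cases output $0$ without making queries. The mean is $\int_{\|x\|\le r}\varphi e^{-u}\dd\mu$. The second moment and the expected cost are both $\Oh(I_r)$, where
\[
I_r=\int_{\|x\|\le r}(1+\|x\|)^\gamma\dd\mu=\tO(1+r^{\gamma-\nu}).
\]
Take $r=\epsilon^{-1/\nu}$ and average $\lceil I_r/\epsilon^2\rceil$ copies. Do the same with $\varphi=1$ and form the clipped ratio. The error is $\Oh(\epsilon)$ and the cost is $\Oh(I_r^2/\epsilon^2)$, which is the upper bound in Theorem~\ref{thm:tails}(b).

If $\nu>\gamma$, then $I_\infty<\infty$. With $r=\infty$ we obtain unbiased estimators of finite complexity for $\mu(\varphi e^{-u})$ and for $\mu(e^{-u})\in[e^{-2},e^2]$. Averaging a constant number of copies gives a variable $U$ with $\E U=1-e^{-2}\mu(e^{-u})$ and $\E U^2\le\vartheta^2$, where $\vartheta=1-e^{-4}/2$. Choose $k\ge0$ with probability $p_k=(1-\vartheta)\vartheta^k$, and form $e^{-2}p_k^{-1}U_1\cdots U_k$ from independent copies. This has mean $1/\mu(e^{-u})$, second moment at most $(1-\vartheta)^{-2}$, and bounded expected cost. Multiplying it by an independent estimate of the numerator proves the existence claim in Theorem~\ref{thm:unbiased}(c).

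\subsection{Lower Bounds}
Fix $\theta\in(0,1/2]$, let $n$ be large, and put $\beta=2\theta^{-1}\sqrt{(\ln n)/n}$. Under the priors $\mathbb P_\pm$, the signs $\xi_1,\dots,\xi_n\in\{-1,1\}$ are independent with mean $\pm\beta$. Call $\xi$ \emph{typical} for $\mathbb P_\pm$ if $|\sum_{i\le k}(\xi_i\mp\beta)|\le\theta\beta n$ for all $k$. By Hoeffding's inequality and a union bound, this fails with probability at most $2/n$.

\begin{lemma}\label{lem:coins}
Suppose that each query of a classical algorithm reveals at most one sign, and that on every typical input it makes at most $T$ such queries in expectation. Then its output laws under the two priors, each conditioned on typicality, satisfy $H^2\le C\beta^2(T+1)$.
\end{lemma}
\begin{proof}
First use the unconditioned priors, treating failure to halt as an extra output symbol. The expected number of distinct signs read is at most $T+n\cdot2/n$. Each new sign adds $\Oh(\beta^2)$ to the Kullback--Leibler divergence of the transcripts, and this divergence bounds $H^2$. Conditioning moves each output law by at most $2/n\le\beta^2$ in squared Hellinger distance. The triangle inequality finishes the proof.
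\end{proof}

First take $g=0$ and $\theta=1/2$, and let $\varphi=\xi_i$ on the $i$-th of $n$ sets of equal mass. Typical targets are at least $\beta/2$ under $\mathbb P_+$ and at most $-\beta/2$ under $\mathbb P_-$. Choose $n$ with $8\epsilon\le\beta\le16\epsilon$. Chebyshev's inequality and Lemmas~\ref{lem:stat}(a) and~\ref{lem:coins} give $\Cl(\mu,\epsilon)=\Omega(\epsilon^{-2})$.

Now take the observable $\varphi_0$ and the wall~\eqref{eq:radial}. Put $n=\lceil r^{2\gamma}\rceil$ and
\[
g_\xi=\frac{c_0}{\beta n}\sum_{i=1}^n\xi_i\,\chi(n\rho-i+1).
\]
A gradient query depends on at most one sign. Since $(2\gamma-1)s=\gamma$, the derivatives of orders $1,\dots,s$ are at most $Cc_0(n/r)^s/(\beta n)\le Cc_0\sqrt n/(\beta n)\le Cc_0$. For typical $\xi$ we also have $|g_\xi|\le2c_0$. So $g_\xi\in\G$ when $c_0$ is small.

Let $g_\pm$ be obtained by replacing every $\xi_i$ with $\pm\beta$. Then $g_+=-g_-\ge0$, and $g_+=c_0$ on $\{\|x\|\ge2r\}$. Hence
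\[
\mu(e^{-g_+})\le1-c_0w(r)/2,\qquad\mu(e^{-g_-})\ge1+c_0w(r).
\]
A typical $g_\xi$ differs from $g_\pm$ by at most $c_0\theta$, and only on $\{\|x\|\ge r\}$, which has mass $\Oh(w(r))$. For a small constant $\theta$, this changes $\mu(e^{-g})$ by at most $c_0w(r)/4$. Since $\pi_{g_\xi}(\varphi_0)=\mu(\varphi_0)/\mu(e^{-g_\xi})$, every typical target under $\mathbb P_+$ exceeds every typical target under $\mathbb P_-$ by at least $\Delta=c_0w(r)/8=\Theta(r^{-\nu})$. On the other hand, Lemma~\ref{lem:coins} gives
\begin{equation}\label{eq:classicalH}
H^2\le C(T+1)\,r^{-2\gamma}\log r.
\end{equation}

If the root-mean-square error is at most $\Delta/8$, then Chebyshev's inequality and Lemma~\ref{lem:stat}(a) give $H^2\ge1/2$. So $T=\Omega(r^{2\gamma}/\log r)$, and taking $r=\Theta(\epsilon^{-1/\nu})$ completes Theorem~\ref{thm:tails}(b).

If the estimator is unbiased with variance at most $V$, then the two output laws have variances at most $V+1$, because all targets lie in $[0,1]$. Their means differ by at least $\Delta$. Lemma~\ref{lem:stat}(b) and~\eqref{eq:classicalH} give
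\[
r^{2(\gamma-\nu)}\le C(V+1)(T+1)\log r
\]
for all large $r$. This is impossible for $\nu<\gamma$, which completes Theorem~\ref{thm:unbiased}(c).

\end{document}
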